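\documentclass[journal]{IEEEtran}
\usepackage{amsmath, amssymb, amsthm}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\E{\mathcal{E}}
\def\F{\mathcal{F}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\begin{document}

\title{On the Distance from Average Control Energy to Supermodularity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask by what multiplicative factor average control energy, as a function of the set of actuators, must be altered to become supermodular. For a fixed system matrix and horizon, the worst case over $m$ candidate input vectors is $\Theta(m^{r-1})$, where $r$ is the largest algebraic multiplicity of an eigenvalue. For direct actuation of $n$ variables, the worst case lies between $3^{\lfloor n/3\rfloor-1}$ and $(3/2)^n$, even among stable symmetric systems. It is exactly $2^{k-1}$ if at most $k$ actuators are added to a set that already gives controllability and $n\geq 2k+1$.
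\end{abstract}

\section{Introduction}

This paper studies how well supermodular functions can stand in for control energy in actuator selection. Consider the system
\[ \dot x = Ax+\sum_{i\in S} b_i u_i, \qquad x\in\R^n, \]
where $S$ is chosen from $m$ candidate sites with input vectors $b_1,\ldots,b_m$. One wants a small set $S$ with low \emph{average control energy}, meaning the mean energy needed to reach a random unit vector from the origin. The basic case is direct actuation, in which each site is a single state variable.

Greedy selection has good guarantees when the objective is supermodular, that is, when actuators have diminishing returns. Average control energy was claimed to be supermodular in \cite{scl}, and an arbitrarily small perturbation of it was claimed to be supermodular in \cite{trpj}. Olshevsky \cite{ols} refuted both claims, using a two-dimensional system with five sites and a six-dimensional symmetric system with direct actuation.

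Two lines of work followed. The first bounds how badly the energy itself violates the supermodular inequalities, in terms of the spectra of the matrices involved; see \cite{sk} and, for the analogous objective in experimental design, \cite{cr}. The second replaces the energy by a better-behaved function, such as the log-determinant of the Gramian. This is the remedy listed in the recent survey \cite{dgs}. For the related problem of reaching one given target, non-supermodularity and conditional hardness of approximation were shown in \cite{jopt}.

These results leave open how accurate a supermodular replacement can be. The violated inequality in the two-dimensional example of \cite{ols} is repaired by changing the energies by about one percent. It is therefore conceivable that the idea of \cite{trpj} is essentially right, and that some modest perturbation of the energy is always supermodular.

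We show that this is not so, and we estimate the perturbation needed from both sides. Call the \emph{distortion} of the energy the least $K$ such that some supermodular function lies between the energy and $K$ times the energy, on all sets where the energy is finite. We prove the following, where ``worst case'' means supremum.
\begin{itemize}
\item For every fixed $A$ and horizon, the worst-case distortion over $b_1,\ldots,b_m$ is $\Theta(m^{r-1})$. Here $r$ is the largest algebraic multiplicity of an eigenvalue of $A$, and the constants depend on $A$ and the horizon. If $A$ may vary too and $m\geq n\geq2$, the worst case is $(\Theta(m/n))^{n-1}$ with absolute constants.
\item For direct actuation, the worst-case distortion lies between $3^{\lfloor n/3\rfloor-1}$ and $(3/2)^n$. The lower bound is approached by symmetric matrices arbitrarily close to $-I$.
\item For direct actuation with at most $k$ actuators added to a set that already gives controllability, the worst case is exactly $2^{k-1}$, provided $n\geq 2k+1$.
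\end{itemize}
The lower bounds need no complexity assumption. They apply to every replacement function, however it depends on the system and however hard it is to compute. We also prove versions for replacements that are only approximately supermodular in the sense of \cite{cr}. Multiplicative approximation by classes of set functions has been studied in general \cite{ddsss,hs}, but we know of no earlier bounds of this kind for control energy.

Section \ref{sec:def} collects the definitions. Section \ref{sec:main} contains the constructions and the upper bounds, and Section \ref{sec:concl} discusses what remains open.

\subsection{Notation}
We write $M'$, $M^*$, $\adj M$ and $\|M\|$ for the transpose, conjugate transpose, adjugate and spectral norm of $M$. The vector $e_i$ is the $i$'th coordinate vector, and $1_J$ is the indicator vector of a set $J$. The symbol $\subset$ allows equality. A matrix is strictly stable if its spectrum lies in the open left half-plane. We set $\tr M^{-1}=+\infty$ for singular positive semidefinite $M$.

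\section{Basic definitions}\label{sec:def}

\subsection{Average control energy}
Let $A\in\R^{n\times n}$, let $B\in\R^{n\times m}$ have columns $b_i$, and let $T\in(0,+\infty]$. Throughout, $T=+\infty$ is permitted only for strictly stable $A$. The Gramian and the average control energy of $S\subset\{1,\ldots,m\}$ are
\[ W(S)=\sum_{i\in S}\int_0^T e^{At}b_ib_i'e^{A't}\,dt,\quad \E(S)=\frac1n\tr W(S)^{-1}. \]
The function $\E$ is positive and nonincreasing, and it is finite exactly when $S$ makes the system controllable. The Gramian is continuous in $A$; for $T=+\infty$ this follows from the Lyapunov equation. Direct actuation is the case $B=I$.

\subsection{Set functions and distortion}
Let $\F$ be a family of subsets of $\{1,\ldots,m\}$ and let $\alpha\in(0,1]$. A function $g:\F\to\R$ is \emph{$\alpha$-supermodular} if
\begin{equation}\label{smod}
g(S_1)-g(S_1\cup\{a\})\geq\alpha\left[g(S_2)-g(S_2\cup\{a\})\right]
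\end{equation}
whenever $S_1\subset S_2$, $a\notin S_2$, and all four sets are in $\F$. This is the notion of \cite{cr} with a constant parameter, and $\alpha=1$ is ordinary supermodularity. A nonincreasing supermodular function is $\alpha$-supermodular for every $\alpha$.

For $f$ positive and finite on $\F$, the \emph{distortion} $D_\alpha(f,\F)$ is the least $K\geq1$ for which some $\alpha$-supermodular $g$ satisfies
\[ f(S)\leq g(S)\leq Kf(S)\quad\text{for all } S\in\F. \]
We write $D_\alpha(f)$ when $\F$ consists of all sets on which $f$ is finite. In this language, \cite{ols} shows that $D_1(\E)>1$ is possible.

\section{Average Control Energy May Be Far From Supermodular}\label{sec:main}

We treat general input matrices first and direct actuation afterwards. In both cases we build many groups of sites that are nearly useless separately and very useful together, and show that the costs of imitating these groups multiply.

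\subsection{Distortion for general input matrices}

\begin{theorem}\label{first}
Let $m\geq n$ and $\alpha\in(0,1]$.
\begin{enumerate}
\item Fix $A$ and $T$, and let $r$ be the largest algebraic multiplicity of a (possibly complex) eigenvalue of $A$. There are $c,C>0$, depending only on $A$ and $T$, such that
\[ c\,(\alpha m)^{r-1}\leq\sup_{B\in\R^{n\times m}}D_\alpha(\E)\leq C\,m^{r-1}. \]
\item For $n\geq2$,
\[ \left(\frac{\alpha m}{3n}\right)^{n-1}\leq\sup_{A,B,T}D_\alpha(\E)\leq\left(\frac{22m}{n}\right)^{n-1}. \]
The lower bound already holds with $A=-I/2$ and $T=+\infty$.
\end{enumerate}
\end{theorem}

In particular, the energy is within a constant factor of a supermodular function, uniformly over all $m$ and $B$, if and only if $A$ has $n$ distinct eigenvalues.

The proof uses three lemmas. The first is the source of all our lower bounds on distortion. A \emph{gadget of length $q\geq1$} is a set $J$ of sites, together with distinct elements $a_1,\ldots,a_q\in J$ and subsets $Y_1,\ldots,Y_q\subset J$ such that
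\[ \{a_1,\ldots,a_{i-1}\}\subset Y_i,\qquad a_i\notin Y_i. \]
Its \emph{weak} sets are $Y_1,\ldots,Y_q$ and $Y_0=\{a_1,\ldots,a_q\}$. Its \emph{strong} sets are $Y_i\cup\{a_i\}$ for $i=1,\ldots,q$.

\begin{lemma}\label{amplify}
Let $f$ be positive and nonincreasing with $f(S_0)<\infty$. Let $J_1,\ldots,J_p$ be gadgets of length $q$, disjoint from each other and from $S_0$. Suppose that
\begin{itemize}
\item $f(S_0\cup Q_1\cup\cdots\cup Q_p)\geq h$ whenever each $Q_j$ is a weak set of $J_j$;
\item $f(S_0\cup Z)\leq\ell$ for every strong set $Z$ of every gadget.
\end{itemize}
Then, with $\kappa=1+\alpha q$,
\begin{equation}\label{ampbound}
D_\alpha(f)\geq\frac{\kappa^ph}{f(S_0)+\kappa^p\ell}.
\end{equation}
The same bound holds for $D_\alpha(f,\F)$ if $\F$ contains every set $S_0\cup Q_1\cup\cdots\cup Q_{j-1}\cup X$ with $1\leq j\leq p$, each $Q_i$ weak in $J_i$, and $X\subset J_j$.
\end{lemma}

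\begin{proof}
Let $g$ be $\alpha$-supermodular with $f\leq g\leq Kf$, and put $\bar g=g-K\ell$. Fix $S=S_0\cup Q_1\cup\cdots\cup Q_{j-1}$ as above. In the gadget $J_j$, put $X_i=\{a_1,\ldots,a_i\}$. Monotonicity of $f$ gives $g(S\cup Y_i\cup\{a_i\})\leq K\ell$, so Eq. \eqref{smod} yields
\[ \bar g(S\cup X_{i-1})-\bar g(S\cup X_i)\geq\alpha\,\bar g(S\cup Y_i). \]
Summing over $i=1,\ldots,q$,
\[ \bar g(S)\geq\bar g(S\cup Y_0)+\alpha\sum_{i=1}^q\bar g(S\cup Y_i)\geq\kappa\min_{0\leq i\leq q}\bar g(S\cup Y_i). \]
Apply this for $j=1,\ldots,p$, each time taking $Q_j$ to be a minimizing weak set. We obtain $Kf(S_0)\geq\bar g(S_0)\geq\kappa^p(h-K\ell)$, which is Eq. \eqref{ampbound}.
\end{proof}

The second lemma constructs a supermodular replacement. Its proof uses the Cauchy--Binet averaging familiar from volume sampling \cite{drvw} and from the positivity of mixed discriminants \cite{bapat}.

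\begin{lemma}\label{surrogate}
Let $H_1,\ldots,H_m$ be $d\times d$ Hermitian positive semidefinite matrices. Put $H(S)=\sum_{i\in S}H_i$ and $f(S)=\tr H(S)^{-1}$. On the sets where $f$ is finite, there is a nonincreasing supermodular $g$ with
\[ f\leq g\leq d\binom{m+d-2}{d-1}f. \]
\end{lemma}

\begin{proof}
Write $H_i=\sum_l v_{il}v_{il}^*$ and, for $x\geq0$, put $H_x=\sum_ix_iH_i$. By the Cauchy--Binet formula,
\begin{align*}
z^*(\adj H_x)z&=\det(H_x+zz^*)-\det H_x\\
&=\sum_{P}\Big(\prod_{(i,l)\in P}x_i\Big)\,\big|\det[v_P,z]\big|^2 .
\end{align*}
Here $P$ ranges over sets of $d-1$ index pairs, and $v_P$ is the matrix of the corresponding vectors. Collecting terms gives
\[ \adj H_x=\sum_\beta x^\beta M_\beta,\qquad M_\beta\succeq0, \]
where $x^\beta$ ranges over the $\binom{m+d-2}{d-1}$ monomials of degree $d-1$. Discard the terms with $M_\beta=0$ and define
\begin{equation}\label{gdef}
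g(S)=d\sum_\beta\frac{\tr M_\beta}{\sum_{i\in S}\tr(M_\beta H_i)}.
\end{equation}
The denominators are positive when $H(S)\succ0$. Each summand is a convex decreasing function of a sum of nonnegative weights, so $g$ is nonincreasing and supermodular.

Each summand is at most $1/\lambda_{\min}(H(S))\leq f(S)$, which proves the upper bound. For the lower bound take $x=1_S$. Since $\tr((\adj H_x)H_x)=d\det H_x$,
\[ f(S)=\frac{\tr\adj H_x}{\det H_x}=d\,\frac{\sum_\beta x^\beta\tr M_\beta}{\sum_\beta x^\beta\tr(M_\beta H(S))}. \]
The last fraction is at most the largest summand in Eq. \eqref{gdef}. Hence $f(S)\leq g(S)$.
\end{proof}

The third lemma separates the eigenvalues. For an eigenvalue $\lambda$, let $V_\lambda\subset\C^n$ be the corresponding generalized eigenspace of $A'$, and let $N_\lambda$ be the restriction of $A'-\lambda I$ to $V_\lambda$. Let $H_\lambda(S)$ be the matrix, in an orthonormal basis of $V_\lambda$, of the Hermitian form
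\[ z\mapsto\sum_{i\in S}\sum_{k=0}^{r-1}|b_i'N_\lambda^kz|^2 . \]
Define $\Phi(S)=\sum_\lambda\tr H_\lambda(S)^{-1}$, summing over the distinct eigenvalues.

\begin{lemma}\label{decouple}
There is $\Gamma\geq1$, depending only on $A$ and $T$, such that $\Gamma^{-1}\Phi(S)\leq\E(S)\leq\Gamma\Phi(S)$ for all $m$, $B$ and $S$. Consequently $D_\alpha(\E)$ and $D_\alpha(\Phi)$ differ by a factor of at most $\Gamma^2$.
\end{lemma}

\begin{proof}
Decompose $z\in\C^n$ as $\sum_\lambda z_\lambda$ with $z_\lambda\in V_\lambda$. Then
\[ b_i'e^{A't}z=\sum_\lambda\sum_{k=0}^{r-1}\frac{t^ke^{\lambda t}}{k!}\,b_i'N_\lambda^kz_\lambda. \]
The functions $t^ke^{\lambda t}/k!$ are linearly independent in $L^2(0,T)$, so their Gram matrix is positive definite. Therefore $z^*W(S)z=\sum_{i\in S}\int_0^T|b_i'e^{A't}z|^2dt$ is comparable to $\sum_{i\in S}\sum_{\lambda,k}|b_i'N_\lambda^kz_\lambda|^2$, with constants depending only on $A$ and $T$. Also $\|z\|^2$ is comparable to $\sum_\lambda\|z_\lambda\|^2$. It follows that $\lambda_{\min}(W(S))$ is comparable to $\min_\lambda\lambda_{\min}(H_\lambda(S))$. Finally, $\E(S)$ and $\Phi(S)$ are within a factor $n$ of the reciprocals of these two quantities.
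\end{proof}

\begin{proof}[Proof of Theorem \ref{first}]
We begin with the upper bounds. Apply Lemma \ref{surrogate} to each $H_\lambda$ and add the resulting functions. Since $\dim V_\lambda\leq r$ and $\binom{m+d-2}{d-1}\leq m^{d-1}$, we get $D_\alpha(\Phi)\leq rm^{r-1}$. Lemma \ref{decouple} then gives the upper bound in part 1. Applying Lemma \ref{surrogate} directly to $W$ gives
\[ D_\alpha(\E)\leq n\binom{m+n-2}{n-1}\leq2^{n-1}\left(\frac{4em}{n}\right)^{n-1} \]
for $m\geq n\geq2$, which implies the upper bound in part 2.

For the lower bounds we may assume $r\geq2$. Put
\[ p=r-1,\qquad q=\left\lfloor\frac{m-n}{2p}\right\rfloor. \]
We will show that
\begin{equation}\label{goal}
\sup_BD_\alpha(\Phi)\geq(1+\alpha q)^p.
\end{equation}
This suffices. Indeed, $(1+q)(n+2p)\geq m$, so $1+\alpha q\geq\alpha m/(3n)$. Part 1 then follows from Lemma \ref{decouple}. Part 2 follows because $r=n$ and $\Phi=n\E$ when $A=-I/2$ and $T=+\infty$. Eq. \eqref{goal} is trivial for $q=0$, so assume $q\geq1$.

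\emph{Step 1: a least-squares problem.} Fix $L>1$. We attach to each of $r+2pq$ sites $s$ a linear form $\phi_s$ in the variables $w_0,\ldots,w_p$. There are $r$ base sites, with forms
\[ w_0,\ Lw_1,\ \ldots,\ Lw_p. \]
For $1\leq j\leq p$ and $1\leq i\leq q$ there are two more sites $a_{ji}$ and $y_{ji}$, with respective forms
\[ L^{2i+1}w_j\qquad\text{and}\qquad L^{2i+1}w_j-Lw_0. \]
For each $j$, these sites form a gadget $J_j$ with elements $a_{j1},\ldots,a_{jq}$ and sets $Y_i=\{a_{j1},\ldots,a_{j,i-1},y_{ji}\}$.

For $S$ containing the base sites, let $G(S)\succ0$ be the matrix of the quadratic form $\sum_{s\in S}\phi_s(w)^2$, and put
\[ R(S)=\min_{w:\,w_0=1}\sum_{s\in S}\phi_s(w)^2=\frac1{(G(S)^{-1})_{00}}. \]
The base sites alone give $R=1$.

Suppose we add one weak set from each gadget. Choose $w_j=0$ if the set from $J_j$ is $Y_0$, and $w_j=L^{-2i}$ if it is $Y_i$ with $i\geq1$. In the first case all selected forms involving $w_j$ vanish. In the second, the form of $y_{ji}$ vanishes, and the other $i$ selected forms involving $w_j$ lie in $[0,1/L]$. Thus $R\leq1+pq/L^2$.

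A strong set contains both $a_{ji}$ and $y_{ji}$ for some $j,i$. Their forms differ by $L$ when $w_0=1$, so adding a strong set gives $R\geq L^2/2$.

\emph{Step 2: realization by $A$.} Choose $\lambda$ with $\dim V_\lambda=r$. Since $N_\lambda$ is nilpotent, $V_\lambda$ has an orthonormal basis $v_0,\ldots,v_p$ in which $N_\lambda$ is strictly upper triangular. We take this basis real if $\lambda$ is real. For $\delta>0$, introduce coordinates $w$ on $V_\lambda$ by
\[ z=\sum_{j=0}^p\delta^jw_jv_j. \]
For each site $s$ of Step 1, choose $b_s\in\R^n$ so that $b_s'z=\phi_s(w)$ on $V_\lambda$, and $b_s'z=0$ on $V_\mu$ for $\mu\notin\{\lambda,\bar\lambda\}$. A real $b_s$ exists also for nonreal $\lambda$, since the functional can be extended to $V_{\bar\lambda}=\overline{V_\lambda}$ by conjugation.

Next add $n-r$ columns that span the real vectors annihilating $V_\lambda+V_{\bar\lambda}$, each being a fixed vector times $1/\delta$. We assign them the form $\phi_s=0$. Let $S_0$ consist of these sites and the base sites. We have used $n+2pq\leq m$ columns, and we set any others to zero.

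Fix $S\supset S_0$ and let $\delta\to0$. For $\mu\notin\{\lambda,\bar\lambda\}$, the added columns force $\tr H_\mu(S)^{-1}=O(\delta^2)$. In the coordinates $w$, the $(j,l)$ entry of $N_\lambda$ is multiplied by $\delta^{l-j}$, so $N_\lambda$ tends to zero. Hence the matrix $G_\delta(S)$ of the form $H_\lambda(S)$ in these coordinates tends to $G(S)$, and
\[ \tr H_\lambda(S)^{-1}=\sum_{j=0}^p\delta^{2j}(G_\delta(S)^{-1})_{jj}\to\frac1{R(S)}. \]
The term for $\bar\lambda$ is the same by conjugation. Thus $\Phi(S)\to\nu/R(S)$, where $\nu=1$ for real $\lambda$ and $\nu=2$ otherwise.

Applying Lemma \ref{amplify} to $\Phi$ and letting $\delta\to0$, we obtain
\[ \sup_BD_\alpha(\Phi)\geq\frac{\kappa^p\,(1+pq/L^2)^{-1}}{1+2\kappa^p/L^2},\qquad\kappa=1+\alpha q. \]
Letting $L\to\infty$ proves Eq. \eqref{goal}.
\end{proof}

\noindent{\bf Remark:} If $A$ has distinct eigenvalues and $v_\lambda$ are unit eigenvectors of $A'$, the replacement is a multiple of
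\[ \sum_\lambda\Big(\sum_{i\in S}|b_i'v_\lambda|^2\Big)^{-1}. \]
The constant $C$ cannot be taken uniform over such $A$, even for $n=2$. The bound of Lemma \ref{amplify} involves finitely many finite energies, so it changes continuously when $A=-I/2$ is perturbed.

\smallskip

Bounded distortion does not mean that the energy itself satisfies Eq. \eqref{smod}, even with a small $\alpha$. In fact, from dimension three onward, every strictly stable matrix gives a counterexample.

\begin{proposition}\label{every}
Let $A$ be strictly stable with $n\geq3$. For every $T$ and $\alpha\in(0,1]$ there is $B\in\R^{n\times(n+2)}$ for which $\E$ is not $\alpha$-supermodular on the sets of finite energy.
\end{proposition}

\begin{proof}
The matrix $A'$ has a real invariant subspace of dimension one or two. After an orthogonal change of variables, $A'$ is block upper triangular with two diagonal blocks $F_1,F_2$. In the same block form, put
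\[ \Delta=\begin{pmatrix}I&0\\0&\delta I\end{pmatrix},\qquad B=\Delta^{-1}\begin{pmatrix}I&0&0&u\\0&I&v&v\end{pmatrix}, \]
where $u,v$ are nonzero vectors. Let $S_0$ index the first $n$ columns, and call the last two sites $a$ and $b$, in that order.

As $\delta\to0$, the matrix $\Delta W(S)\Delta$ tends to the Gramian $G(S)$ of the pair $(\diag(F_1',F_2'),\Delta B)$. So for $S\supset S_0$,
\[ n\E(S)\to\tr\left(G_{11}-G_{12}G_{22}^{-1}G_{21}\right)^{-1},\qquad G=G(S). \]
Now $G(S_0)$ is block diagonal and $G(\{a\})$ has the form $\diag(0,X)$. Thus adding $a$ to $S_0$ gains nothing in the limit.

The matrix $G(\{b\})$ has lower right block $X$ and lower left block $P=\int_0^Te^{F_2't}vu'e^{F_1t}dt$. The map $Q\mapsto\int_0^Te^{F_2't}Qe^{F_1t}dt$ has eigenvalues of the form $\int_0^Te^{\zeta t}dt$ with ${\rm Re}\,\zeta<0$. These are nonzero, so $P\neq0$.

Let $M=G_{22}(S_0\cup\{b\})$. Adding $a$ to $S_0\cup\{b\}$ increases the Schur complement by $P'[M^{-1}-(M+X)^{-1}]P$. The bracket is positive semidefinite and has the same kernel as $XM^{-1}$. Since $G(\{b\})\succeq0$, a nonzero column of $P$ has the form $X\xi$. It is not in this kernel, because $\xi'XM^{-1}X\xi>0$. So the increase is nonzero and the limiting gain is positive. Eq. \eqref{smod} therefore fails for small $\delta$.
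\end{proof}

\subsection{Motivation for the proof of Theorem \ref{first}}

The scaling in Step 2 makes one direction so hard to reach that it dominates the energy, an idea also used in the six-dimensional example of \cite{ols}. What remains is the reciprocal of a least-squares residual. In least squares, a vector can be useless alone and valuable in company, as in the example of \cite{jopt} and the suppressor variables of \cite{dk}.

Suppose that two sites $a,b$ each leave the energy near $1$, while together they bring it near $0$. A supermodular $g$ above the energy must satisfy, approximately,
\[ g(S)\geq g(S\cup\{a\})+g(S\cup\{b\})\geq2. \]
One such pair therefore costs a factor of two.

A single variable $w_j$ can host many such pairs. The site $y_{ji}$ pins $w_j$ at $L^{-2i}$, while $a_{ji}$ confines it to a much smaller neighborhood of zero. Once $a_{ji}$ is chosen, the same conflict can be staged again at a finer scale. The costs add over the $q$ scales and multiply over the $r-1$ variables.

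Lemma \ref{decouple} explains why only $r-1$ variables are available. Modes with different eigenvalues have independent time profiles and cannot cancel each other accurately. Within one generalized eigenspace, the rescaling removes the nilpotent part. This is why a Jordan block is as bad as a multiple of the identity, and why the relevant multiplicity is algebraic rather than geometric.

\subsection{Distortion for direct variable actuation}

We now take $B=I$. Say that $A$ is an \emph{$\epsilon$-network} if it is symmetric, its off-diagonal entries are positive, $\|A+I\|<\epsilon$, and $(A,e_i)$ is controllable for every $i$. For $\epsilon<1$, such a matrix is strictly stable and every nonempty set has finite energy. For $\epsilon<1/\sqrt n$ its row sums are negative, so $\dot x=Ax$ is an undirected consensus system with a leak at each node.

\begin{theorem}\label{second}
Let $B=I$, $T\in(0,+\infty]$ and $\alpha\in(0,1]$.
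\begin{enumerate}
\item Every $A\in\R^{n\times n}$ satisfies
\[ D_\alpha(\E)\leq\left(\frac{1+2\alpha}{1+\alpha}\right)^n. \]
\item For all integers $q\geq1$, $n\geq q+4$ and all $\epsilon\in(0,1)$, some $\epsilon$-network $A\in\R^{n\times n}$ satisfies
\[ D_\alpha(\E)\geq(1-\epsilon)(1+\alpha q)^{\lfloor(n-3)/(q+1)\rfloor}. \]
\end{enumerate}
\end{theorem}

Taking $\alpha=1$ and $q=2$ gives the bounds stated in the introduction (the lower one is trivial for $n<6$). When the number of new actuators is limited, we obtain the exact answer.

\begin{theorem}\label{third}
Let $B=I$, $T\in(0,+\infty]$, $\alpha\in(0,1]$ and $k\geq1$. For a set $S_0$ of finite energy, let $\F_k=\{S\supset S_0:|S\setminus S_0|\leq k\}$. Then
\[ D_\alpha(\E,\F_k)\leq(1+\alpha)^{k-1}. \]
If $n\geq2k+1$, then for every $\epsilon\in(0,1)$ there are an $\epsilon$-network $A\in\R^{n\times n}$ and a two-element set $S_0$ with
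\[ D_\alpha(\E,\F_k)\geq(1-\epsilon)(1+\alpha)^{k-1}. \]
\end{theorem}

Both lower bounds come from the next lemma. It needs only three variables outside the gadgets, however many gadgets there are.

\begin{lemma}\label{network}
Let $S_0=\{2,3\}$, and let $J_1,\ldots,J_p$ be disjoint nonempty subsets of $\{4,\ldots,n\}$. For every $T\in(0,+\infty]$ and $\epsilon\in(0,1)$ there is an $\epsilon$-network such that
\begin{align}
\E(S_0\cup Q)&>(1-\epsilon)\,\E(S_0),\label{weak}\\
\E(S_0\cup J_j)&<\epsilon\,\E(S_0)\label{strong}
\end{align}
for every $j$ and every $Q\subset J_1\cup\cdots\cup J_p$ that contains none of $J_1,\ldots,J_p$ entirely.
\end{lemma}

\begin{proof}
Let $U=\{3,\ldots,n\}$, and let $c=\sum_j1_{J_j}\in\R^U$. We consider
\[ A=\begin{pmatrix}-1&\eta\theta&\eta c'\\ \eta\theta&-1&0\\ \eta c&0&M\end{pmatrix}, \]
where $\theta>0$, then $M$, and then $\eta>0$ will be chosen. The matrix $M$, indexed by $U$, will be close to
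\[ M_0=-I+\tau\sum_{j=1}^p1_{J_j}1_{J_j}',\qquad\tau=\frac{\epsilon}{2n}. \]
Call a symmetric matrix $M$ \emph{allowed} if
\begin{itemize}
\item $\|M+I\|<\epsilon/2$ and $(M,e_3)$ is controllable;
\item for $i\neq l$ we have $M_{il}\geq0$, with $M_{il}=0$ unless $3\in\{i,l\}$ or $i,l$ lie in the same $J_j$.
\end{itemize}
There are allowed matrices arbitrarily close to $M_0$. Indeed, the determinant of the controllability matrix of $(M,e_3)$ is a polynomial in the unconstrained entries. By the eigenvector test, it is nonzero for a star centered at $3$ with nonzero edge weights and distinct diagonal entries. So it vanishes on no open set.

\emph{Step 1: the limit $\eta\to0$.} Fix an allowed $M$ and a set $S$ with $S_0\subset S\subset\{2,\ldots,n\}$. Define
\[ \rho=\min_{w\in\R}\int_0^T(w+t)^2e^{-2t}dt>0, \]
\[ R_M(S)=\min_{z}\sum_{i\in S\cap U}\int_0^Tz_i(t)^2dt, \]
where $z:[0,T)\to\R^U$ ranges over the solutions of
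\begin{equation}\label{forced}
\dot z=Mz+ce^{-t}.
\end{equation}
We claim that
\begin{equation}\label{limit}
\lim_{\eta\to0}n\eta^2\E(S)=\frac1{\theta^2\rho+R_M(S)}.
\end{equation}
Put $\Delta=\diag(1,\eta,\ldots,\eta)$ and $G_\eta=\eta^{-2}\Delta W(S)\Delta$. Since $A$ is symmetric and $1\notin S$,
\[ w'G_\eta w=\sum_{i\in S}\int_0^T\big(e^{\Delta^{-1}A\Delta t}w\big)_i^2\,dt. \]
Moreover,
\[ \Delta^{-1}A\Delta\to\begin{pmatrix}-1&0&0\\ \theta&-1&0\\ c&0&M\end{pmatrix}. \]
The limit is strictly stable, so $G_\eta$ converges to the matrix $G_0$ given by the same integral with this limit in the exponent.

On the subspace $w_1=0$, the form $w'G_0w$ is positive definite, because $\{2,3\}\subset S$, $M$ is symmetric, and $(M,e_3)$ is controllable. If $w_1=1$, the second coordinate of the trajectory is $(w_2+\theta t)e^{-t}$, and the coordinates in $U$ solve Eq. \eqref{forced}. Hence the minimum of $w'G_0w$ over $w_1=1$ is $\theta^2\rho+R_M(S)>0$. It follows that $G_0\succ0$ and that $(G_0^{-1})_{11}$ is the reciprocal of this minimum. Now
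\[ n\eta^2\E(S)=\tr(\Delta G_\eta^{-1}\Delta)\to(G_0^{-1})_{11}, \]
which proves Eq. \eqref{limit}.

\emph{Step 2: sets containing some $J_j$.} Fix a smooth, nonzero, nonnegative function $\psi$ with compact support in $(0,T)$. Take $i\in J_j$, multiply the $i$'th row of Eq. \eqref{forced} by $\psi$, and integrate by parts:
\[ \int_0^T\!\psi e^{-t}dt=-\int_0^T\!\dot\psi z_i\,dt-\!\!\sum_{l\in J_j\cup\{3\}}\!\!M_{il}\int_0^T\!\psi z_l\,dt. \]
Only coordinates in $J_j\cup\{3\}$ appear on the right. Since $\|M\|\leq2$, the Cauchy--Schwarz inequality gives
\[ R_M(S_0\cup J_j)\geq\sigma:=\left(\frac{\int_0^T\psi e^{-t}dt}{\|\dot\psi\|_{L^2}+2\|\psi\|_{L^2}}\right)^2>0 \]
for every allowed $M$.

\emph{Step 3: sets containing no $J_j$.} Given $Q$ as in the lemma, choose $u_j\in J_j\setminus Q$ for each $j$. The function
\[ z(t)=-\tau^{-1}e^{-t}\sum_{j=1}^pe_{u_j} \]
satisfies $M_0z+ce^{-t}=-z=\dot z$, and it vanishes on the coordinates in $Q\cup\{3\}$. With the initial condition held fixed, the solution of Eq. \eqref{forced} depends continuously, in $L^2(0,T)$, on the strictly stable matrix $M$. Therefore $R_M(S_0\cup Q)\to0$ as $M\to M_0$.

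\emph{Step 4: choice of parameters.} Choose $\theta$ so small that
\[ \frac{\theta^2\rho}{\theta^2\rho+\theta^4}>1-\epsilon,\qquad\frac{\theta^2\rho+\theta^4}{\sigma}<\epsilon. \]
By Step 3, choose an allowed $M$ with $R_M(S_0\cup Q)\leq\theta^4$ for all the finitely many sets $Q$, including $Q=\emptyset$. By Eq. \eqref{limit} and Step 2, Eqs. \eqref{weak} and \eqref{strong} hold for all small $\eta$, and so does $\|A+I\|<\epsilon$.

These are finitely many strict inequalities between finite quantities, so they survive small perturbations of $A$. The symmetric matrices for which some pair $(A,e_i)$ is uncontrollable form a proper algebraic set, by the star example above. An arbitrarily small symmetric perturbation thus makes every off-diagonal entry positive and every pair $(A,e_i)$ controllable.
\end{proof}

\begin{proof}[Proof of Theorems \ref{second} and \ref{third}]
We start with the lower bounds. A set $J=\{a_1,\ldots,a_{q+1}\}$ is a gadget of length $q$ with $Y_i=J\setminus\{a_i\}$. Its weak sets are its $q$-element subsets, and its only strong set is $J$. Apply Lemma \ref{network} to $p$ such sets, with a parameter $\epsilon'\leq\epsilon$. Lemma \ref{amplify} gives
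\[ D_\alpha(\E)\geq\frac{\kappa^p(1-\epsilon')}{1+\kappa^p\epsilon'},\qquad\kappa=1+\alpha q, \]
which is at least $(1-\epsilon)\kappa^p$ for small $\epsilon'$.

For Theorem \ref{second}, take $p=\lfloor(n-3)/(q+1)\rfloor$. For Theorem \ref{third}, the case $k=1$ is trivial, and otherwise we take $q=1$ and $p=k-1$. This uses $2k+1$ variables. The sets needed in Lemma \ref{amplify} add at most $(p-1)+2=k$ elements to $S_0$, so they lie in $\F_k$.

The upper bounds rest on one observation. Let $F$ be positive and nonincreasing, and suppose $F(S)\leq F(S_1)/(1+\alpha)$ for every proper superset $S$ of $S_1$ in its domain. Then for $S_2\supsetneq S_1$ and $a\notin S_2$,
\[ F(S_1)-F(S_1\cup\{a\})\geq\frac{\alpha}{1+\alpha}F(S_1)\geq\alpha F(S_2), \]
which implies Eq. \eqref{smod}. For $S_2=S_1$, Eq. \eqref{smod} follows from monotonicity alone.

For Theorem \ref{third}, take
\[ F(S)=(1+\alpha)^{\max(k-1-|S\setminus S_0|,\,0)}\,\E(S). \]
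If $S_1\subsetneq S_2$ and $S_2\cup\{a\}\in\F_k$, then $|S_1\setminus S_0|\leq k-2$, so the observation applies. Thus $F$ is $\alpha$-supermodular on $\F_k$, and $\E\leq F\leq(1+\alpha)^{k-1}\E$.

For Theorem \ref{second}, the observation shows that $F(S)=(1+\alpha)^{n-|S|}\E(S)$ is $\alpha$-supermodular on the sets of finite energy. So is $S\mapsto F(S\cup X)$ for any fixed $X$, because both sides of Eq. \eqref{smod} vanish when $a\in X$. Let $X$ contain each index independently with probability $\alpha/(1+\alpha)$, and let $g(S)$ be the expectation of $F(S\cup X)$. Then $g$ is $\alpha$-supermodular, and
\[ g(S)=\sum_{V\supset S}\left(\frac{\alpha}{1+\alpha}\right)^{|V\setminus S|}\E(V). \]
The term $V=S$ shows that $g\geq\E$. Since $\E(V)\leq\E(S)$, the binomial theorem gives $g\leq(1+\frac{\alpha}{1+\alpha})^n\E$.
\end{proof}

\noindent{\bf Remark:} These upper bounds use only positivity and monotonicity of $\E$. Theorem \ref{third} therefore says that, on $\F_k$, the energy of a consensus network can come arbitrarily close to the largest distortion of any positive nonincreasing set function. The averaging that improves $2^n$ to $(3/2)^n$ is modeled on monotone local search \cite{fgls}, and the use of disjoint triples follows the extremal example of Moon and Moser \cite{mm}.

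\smallskip

\noindent{\bf Remark:} The exponential rates in Theorem \ref{second} agree to first order as $\alpha\to0$. With $q=\lceil\alpha^{-1/2}\rceil$, the logarithms of $(1+\alpha q)^{1/(q+1)}$ and $(1+2\alpha)/(1+\alpha)$ are both $\alpha+O(\alpha^{3/2})$.

\smallskip

\noindent{\bf Remark:} Exponential distortion persists under the submodularity ratio used in \cite{sk}. If $-g$ has ratio at least $\gamma\in(0,1]$, then for distinct $a,b\notin S$,
\begin{multline*}
2g(S)-g(S\cup\{a\})-g(S\cup\{b\})\\ \geq\gamma\,[g(S)-g(S\cup\{a,b\})].
\end{multline*}
For two-element gadgets, the proof of Lemma \ref{amplify} then goes through with $\kappa=2/(2-\gamma)$. Lemma \ref{network} thus forces a factor of at least $(1-\epsilon)(2/(2-\gamma))^{\lfloor(n-3)/2\rfloor}$ on such replacements.

\section{Conclusion}\label{sec:concl}

The failure of supermodularity found in \cite{ols} cannot in general be repaired by a moderate change of the objective. For fixed dynamics, the worst-case change is polynomial in the number of sites, with degree one less than the largest eigenvalue multiplicity. For direct actuation, it is exponential in the number of variables.

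We have not determined the base of this exponential, which lies between $3^{1/3}\approx1.442$ and $1.5$. Our examples also use weights of very different magnitudes, and we do not know the worst-case distortion for unweighted networks. Finally, our lower bounds limit methods that rely on a uniformly accurate supermodular replacement. They do not by themselves show that actuator selection is computationally hard.

\end{document}
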